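# False positive rates of multi-sample scans with nonnormal errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Siegmund, Yakir and Zhang (2011) approximated the false positive probability of a scan of $N$ aligned sequences, and stated their result for errors with "sufficiently small tails." We determine how far it extends beyond normal errors for their statistics and in their setting, where the threshold and window lengths are proportional to $N$ and the sequence length is subexponential in $N$. For i.i.d. errors with an exponential moment, the normal approximation is correct below a critical threshold, after an explicit adjustment for skewness and kurtosis. Above that threshold it is exponentially too small. The critical threshold is finite unless the errors are strictly sub-Gaussian. When it is finite and the errors are bounded, the approximation based on the true error distribution fails earlier: it is correct below a second threshold and exponentially too large between the two. For such errors, under a nondegeneracy condition and with window lengths ranging over at least a factor of two, we find the exact asymptotic probability at all sufficiently high thresholds. A false positive then imitates a rare variant with a nonrandom number of carriers.

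## 1. Introduction

The problem studied here arises in searching aligned DNA samples for copy number variants. A variant shifts the mean intensity over the same interval in some of the samples, called its carriers. Zhang et al. (2010) proposed to scan for such intervals with a sum of chi-squares. Siegmund, Yakir and Zhang (2011), hereafter SYZ, introduced statistics better suited to rare variants and gave an analytic approximation to their false positive rates.

That approximation is stated for i.i.d. errors with small tails, and it uses the error distribution through a moment generating function. Its derivation is described as informal, and the tail condition is not specified. The underlying method is developed in Siegmund, Yakir and Zhang (2010) and Yakir (2013). Later work on sequential detection and on optimality has concentrated on normal errors [e.g., Xie and Siegmund (2013), Chan and Walther (2015)]. Since intensity data are only roughly normal, one would like to know what the approximation actually requires.

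We show that no condition on the tails alone is enough, since the approximation can fail for errors that take two values. The reason is that a few of the $N$ sequences can make large excursions, beyond the reach of the central limit theorem, at the same exponential order of cost as a moderate change in all of them. Our main results locate the thresholds at which this matters. Below them we prove a sharp approximation, assuming only an exponential moment. For a class of bounded errors we also find the formula that replaces it at high thresholds.

The closest earlier result concerns a single sequence. Kabluchko and Wang (2014) classified the behavior of its scan by comparing the cumulant generating function of the errors with $s^2/2$, and our condition (3.4) is modeled on their "logarithmic case." [See also Köhne and Mies (2025) for the failure of normal critical values in multiscale scans.] The same comparison governs large deviations of the top eigenvalue of a Wigner matrix, where a localized mechanism likewise competes with a Gaussian one [Guionnet and Husson (2020), Cook, Ducatez and Guionnet (2023)]. Splitting a large deviation into a bulk and a few big terms goes back at least to Nagaev (1969).

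Section 2 describes the setting and reviews the approximation. Section 3 states the results, Section 4 gives examples, and Section 5 discusses what remains open. Proofs are in the appendices.

## 2. Model and scan statistics

### 2.1. Problem formulation

Under the null hypothesis the observations $y_{it}$, $1\le i\le N$, $1\le t\le T$, are independent copies of a variable $y$ with mean 0 and variance 1. We refer to the $i$th sequence as row $i$. Unless stated otherwise, $\Lambda(s)=\log \mathrm Ee^{sy}$ is finite near 0. Put
$$I(a)=\sup_s\{sa-\Lambda(s)\},\qquad \kappa_3=\mathrm Ey^3,\qquad \kappa_4=\mathrm Ey^4-3 .$$

For a window $J$ of $\tau$ consecutive positions let
$$Z_i(J)=\tau^{-1/2}\sum_{t\in J}y_{it},\qquad G(J)=\sum_{i=1}^N g[Z_i(J)] .$$
The false positive probability is
$$P_N=\mathrm P\Big\{\max_{T_0\le |J|\le T_1}G(J)\ge x\Big\}.$$
As in SYZ, the threshold and the window lengths grow at the same rate as $N$. Specifically, for fixed $\xi$ and $0<\lambda_0<\lambda_1$,
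$$x=N\xi,\quad T_0=\lceil\lambda_0N\rceil,\quad T_1=\lfloor\lambda_1N\rfloor,\quad T/N\to\infty,\quad \log T=o(N).\tag{2.1}$$

We assume that $g$ is smooth, even and nonnegative, with $g(0)=0$. We also assume that $g(z)-z^2/2$ has bounded derivatives of all orders and a finite limit $g_\infty$ as $|z|\to\infty$. This covers the mixture likelihood ratio statistic, for which
$$g(z)=\log(1-p_0+p_0e^{z^2/2}),\qquad 0<p_0\le1,\tag{2.2}$$
as well as the weighted sum of chi-squares of SYZ. The case $p_0=1$ is the sum of chi-squares.

### 2.2. Review of the approximation

Let $\zeta$ be standard normal, with density $\varphi$ and distribution function $\Phi$. For $0\le\theta<1$ define
$$\psi(\theta)=\log\mathrm Ee^{\theta g(\zeta)},\qquad \mathrm E_\theta f(\zeta)=\mathrm E[f(\zeta)e^{\theta g(\zeta)-\psi(\theta)}],\qquad \mu(\theta)=\tfrac12\theta^2\,\mathrm E_\theta\,\dot g(\zeta)^2 .$$
The derivative $\dot\psi$ increases from $\xi_0=\mathrm Eg(\zeta)$ to $\infty$, and thresholds are always taken with $\xi>\xi_0$. The exponential rate for normal errors is
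$$K(\xi)=\sup_{0\le\theta<1}\{\theta\xi-\psi(\theta)\}.$$
This function is convex and vanishes on $(-\infty,\xi_0]$. On $[\xi_0,\infty)$ its derivative, which is the maximizing $\theta$, increases strictly from 0 toward 1.

Let $Z_\tau$ be distributed as $Z_i(J)$ with $|J|=\tau$. Put $\psi_\tau(\theta)=\log\mathrm Ee^{\theta g(Z_\tau)}$ and $\mu_\tau=\mu e^{\psi-\psi_\tau}$, and let $\theta_\tau$ solve $\dot\psi_\tau(\theta_\tau)=\xi$. Formula (3.3) of SYZ is
$$\hat P_N=\sum_{\tau=T_0}^{T_1}(T-\tau)\,\frac{e^{-N\{\theta_\tau\xi-\psi_\tau(\theta_\tau)\}}}{\theta_\tau\{2\pi N\ddot\psi_\tau(\theta_\tau)\}^{1/2}}\;H_0^2\big(N\mu_\tau(\theta_\tau)/\tau\big),\tag{2.3}$$
where
$$H_0(m)=\exp\Big\{-2\sum_{n\ge1}n^{-1}\Phi\big(-\sqrt{mn/2}\big)\Big\}.$$
In their notation $H_0(m)=m\,\nu(\sqrt{2m})$. By the *normal approximation* we mean (2.3) with $\psi$ in place of $\psi_\tau$.

The derivation of (2.3) takes $\psi_\tau$ to converge as $\tau\to\infty$. Whether it does depends on
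$$\theta_c=\inf_{a\ne0}2I(a)/a^2\in[0,1].$$
By convex duality, $1/\theta_c$ is the smallest $\sigma^2$ such that $\Lambda(s)\le\sigma^2s^2/2$ for all $s$. The errors are *sub-Gaussian* if $\theta_c>0$ and *strictly sub-Gaussian* if $\theta_c=1$. Bounded errors have $\theta_c>0$, while errors with $\kappa_3\neq0$ or $\kappa_4>0$ have $\theta_c<1$. We put $\xi_c=\dot\psi(\theta_c)$, with $\xi_c=\infty$ when $\theta_c=1$.

## 3. Approximations for the significance level

The assumptions of Section 2.1 are in force throughout this section.

### 3.1. The exponential rate

Suppose that $k$ rows have averages $a_1,\dots,a_k$ over a window of length $\lambda N$, and that the other rows supply the rest of the threshold. This suggests the rate
$$R(\xi)=\inf\Big\{\lambda\sum_{j=1}^kI(a_j)+K\Big(\xi-\frac\lambda2\sum_{j=1}^ka_j^2\Big)\Big\},\tag{3.1}$$
where the infimum is over $\lambda\in[\lambda_0,\lambda_1]$, $k\ge0$ and real $a_1,\dots,a_k$.

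**Theorem 1.** *We have $N^{-1}\log P_N\to-R(\xi)$. There is a value $\xi_1\in(\xi_0,\infty]$ such that $R(\xi)=K(\xi)$ for $\xi\le\xi_1$ and $R(\xi)<K(\xi)$ for $\xi>\xi_1$. If $\theta_c=1$, then $\xi_1=\infty$. If $\theta_c<1$, then $\xi_c<\xi_1<\infty$.*

### 3.2. The range of validity

Let $\mathrm{He}_j$ be the $j$th monic Hermite polynomial for the weight $\varphi$, and put
$$\Delta(\theta)=\frac{\kappa_4}{24}\,\mathrm E_\theta\mathrm{He}_4(\zeta)+\frac{\kappa_3^2}{72}\,\mathrm E_\theta\mathrm{He}_6(\zeta).$$

**Theorem 2.** *If $\xi_0<\xi<\xi_1$ and $\dot\psi(\theta)=\xi$, then*
$$P_N\sim\frac{e^{-NK(\xi)}}{\theta\{2\pi N\ddot\psi(\theta)\}^{1/2}}\sum_{\tau=T_0}^{T_1}(T-\tau)\,e^{N\Delta(\theta)/\tau}\,H_0^2\big(N\mu(\theta)/\tau\big).\tag{3.2}$$

**Theorem 3.** (i) *If $\xi_0<\xi<\xi_c$, then $\hat P_N\sim P_N$.*

(ii) *If $y$ is bounded, $\theta_c<1$ and $\xi_c<\xi\le\xi_1$, then*
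$$\liminf N^{-1}\log(\hat P_N/P_N)\ge K(\xi)-K_c(\xi)>0,\qquad\text{where } K_c(\xi)=\theta_c\xi-\psi(\theta_c).\tag{3.3}$$

*In particular, for bounded errors (2.3) is valid at every threshold if and only if the errors are strictly sub-Gaussian.*

**Remarks.** (i) For normal errors $\Delta=0$, and (3.2) is the result of SYZ. Theorem 2 also applies to Laplace errors, for which $\psi_\tau(\theta)=\infty$ for all $\theta>0$ and (2.3) is undefined.

(ii) By Theorem 1, both (3.2) and the normal approximation are exponentially too small at every $\xi>\xi_1$.

(iii) The exponential moment cannot be dispensed with. A single observation of order $N$ triggers the scan, so $P_N\ge\frac12\mathrm P\{|y|\ge CN\}$ for some $C$ and all large $N$. If $\mathrm Ee^{s|y|}=\infty$ for every $s>0$, it follows that $\limsup N^{-1}\log P_N=0$ at every threshold.

### 3.3. High thresholds

For bounded errors with $\theta_c<1$, the parabola $s^2/(2\theta_c)$ touches $\Lambda$ at some $s\neq0$. We assume that the contact is unique and nondegenerate:
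$$\Lambda(s)=s^2/(2\theta_c)\ \text{ has exactly one nonzero root } s_c,\qquad v:=\ddot\Lambda(s_c)<1/\theta_c.\tag{3.4}$$
Put
$$a_c=\dot\Lambda(s_c)=s_c/\theta_c,\qquad u=a_c^2/2,\qquad \gamma=e^{\theta_cg_\infty-\psi(\theta_c)}(1-\theta_cv)^{-1/2}.$$
With $\zeta,y_1,y_2,\dots$ independent, let
$$W(n)=\sqrt{2mn}\,\zeta-mn+\sum_{l=1}^{kn}\{s_cy_l-\Lambda(s_c)\},$$
$$H_k(m)=\exp\Big\{-\sum_{n\ge1}n^{-1}\,\mathrm E\min(1,e^{W(n)})\Big\}.$$
For $k=0$ this agrees with the earlier definition.

**Theorem 4.** *Suppose that $y$ is bounded, $\theta_c<1$, (3.4) holds and $\lambda_1\ge2\lambda_0$. For $\xi>\xi_c$ put $\beta=(\xi-\xi_c)/(\lambda_0u)$ and $k=\lfloor\beta\rfloor$.*

(i) *$\hat P_N\asymp TN^{\beta}e^{-NK_c(\xi)}/\log N$.*

(ii) *If $\beta<1$, then $R(\xi)>K_c(\xi)$.*

(iii) *If $\beta\ge1$ and $\lambda_*=\lambda_0\beta/k$, then*
$$P_N\sim\chi\;T\,\frac{(\gamma N)^k}{k!}\;\frac{e^{\Delta(\theta_c)/\lambda_*}}{k\,\theta_c u}\;H_k^2\big(\mu(\theta_c)/\lambda_*\big)\;e^{-NK_c(\xi)},\tag{3.5}$$
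*where $\chi=1/2$ if $\beta$ is an integer and $\chi=1$ otherwise.*

**Remarks.** (i) Under these hypotheses (2.3) fails at every $\xi>\xi_c$. The ratio $\hat P_N/P_N$ is exponentially large for $\beta<1$ and is of order $N^{\beta-\lfloor\beta\rfloor}/\log N$ for $\beta\ge1$.

(ii) The proof of (iii) describes the false positives. Given that the scan exceeds $x$, the maximizing window has length $\lambda_*N+O_p(\sqrt N)$. With probability tending to one, exactly $k$ rows have an average near $a_c$ over that window, and all the others have an average near 0. This is how a real variant with $k$ carriers would appear.

## 4. Examples

### 4.1. Two-valued errors

Let $y=2$ with probability $1/5$ and $y=-1/2$ otherwise. Then
$$\theta_c=\tfrac8{15}\log4\approx0.739,\qquad s_c=\tfrac45\log 4,\qquad a_c=\tfrac32,\qquad v=1$$
[cf. Kearns and Saul (1998)]. To verify this and (3.4), note that with these values $s^2/(2\theta_c)-\Lambda(s)$ has double zeros at $0$ and $s_c$, with positive second derivative at both. Since $\ddot\Lambda$ is strictly unimodal, Rolle's theorem excludes a third zero.

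Take $g(z)=z^2/2$, $\lambda_0=1$ and $\lambda_1=2$. Then $K(\xi)=\xi-\frac12-\frac12\log 2\xi$, $\gamma=1$ and $\xi_c\approx1.918$.

At $\xi=3$ we have $\beta\approx0.96$, so (2.3) is exponentially too large. Taking $\lambda=1$, $k=1$ and $a_1=3/2$ in (3.1) gives $R(3)<1.55$, whereas $K(3)>1.60$. Thus the normal approximation is exponentially too small at the same threshold.

At $\xi=4$ we have $\beta\approx1.85$, and (3.5) applies with one apparent carrier. Now (2.3) is too large by a factor of order $N^{\beta-1}/\log N$, while the normal approximation is too small by a factor of roughly $e^{0.175N}$.

### 4.2. Small values of $p_0$

Tuning (2.2) to rare variants shrinks the range of Theorem 2. For fixed $\lambda_0$, $\lambda_1$ and error distribution, as $p_0\to0$,
$$\xi_1=O(p_0^{4/7})\ \text{ if }\kappa_3\ne0,\qquad \xi_1=O(p_0^{2/5})\ \text{ if }\kappa_3=0<\kappa_4.\tag{4.1}$$
Indeed, take one row with $\lambda_0a^2/2=\xi$ in (3.1). The Taylor expansion of $I$ gives, for small $\xi$, that $R(\xi)\le\xi-c\xi^{3/2}$ in the first case and $R(\xi)\le\xi-c\xi^2$ in the second. On the other hand $e^{\theta g(z)}\le1+p_0^\theta e^{\theta z^2/2}$, so
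$$K(\xi)\ge\theta\xi-p_0^\theta(1-\theta)^{-1/2}.$$
Choose $(1-\theta,\xi)=(p_0^{2/7},Ap_0^{4/7})$ in the first case and $(p_0^{2/5},Ap_0^{2/5})$ in the second. For a large constant $A$ and small $p_0$ this gives $R(\xi)<K(\xi)$, which proves (4.1).

There is a consequence for tests of fixed level. Keep the window lengths of (2.1), but let $N^{-1}\log T\to\ell\in(0,\infty)$, and choose the threshold to give level $\alpha\in(0,1)$ under normal errors. *If $\ell>K(\xi_1)$, the true level tends to one.* To see this, choose $\xi$ with $R(\xi)<\ell<K(\xi)$. By the Chernoff and union bounds, the threshold is eventually below $N\xi$. By the lower bound in Appendix A, there are $\lfloor T/T_1\rfloor$ disjoint windows, each exceeding $N\xi$ with probability at least $e^{-NR(\xi)-o(N)}$. Since $K(\xi_1)\le\xi_1$, (4.1) shows that for skewed errors, or for Laplace errors, this occurs for all small enough $p_0$.

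## 5. Discussion

Between $\xi_c$ and $\xi_1$ it is better, for bounded errors, to use four moments of the error distribution than to put the whole distribution into (2.3). The function $\psi_\tau$ registers large excursions of single rows at thresholds where they do not yet contribute to the false positive probability. At the thresholds covered by (3.5), formula (2.3) behaves as if there were $\beta$ apparent carriers, whereas their number must be an integer.

We have not evaluated (2.3) at $\xi=\xi_c$. For $\xi\ge\xi_1$, outside the hypotheses of Theorem 4(iii), we have found only the exponential rate. All of our results concern windows of length proportional to $N$, and scans that include very short windows need a separate analysis.

## Appendix A: Proof of Theorem 1

Throughout, $c$ and $C$ are positive constants that do not depend on $N$ or on the windows. For a small $\varepsilon>0$, call a row *ordinary* in $J$ if its average over $J$ lies in $[-\varepsilon,\varepsilon]$. A row fails to be ordinary with probability $O(e^{-cN})$. Put
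$$b_\tau(\vartheta)=\mathrm E[e^{\vartheta g(Z_\tau)};\ |Z_\tau|\le\varepsilon\sqrt\tau\,].$$

**Lemma A.1.** *Let $\bar\theta<1$ and let $\varepsilon$ be small enough. Uniformly in $0\le\vartheta\le\bar\theta$,*
$$\log b_\tau(\vartheta)=\psi(\vartheta)+\Delta(\vartheta)/\tau+O(\tau^{-3/2}),$$
*and the first two derivatives of $\log b_\tau$ differ from those of $\psi$ by $O(1/\tau)$. Moreover, $e^{\vartheta g(Z_\tau)}1\{|Z_\tau|\le\varepsilon\sqrt\tau\}$ is bounded in $L^q$ for some $q>1$.*

*Proof.* We use Lindeberg's replacement method. Choose $\bar\theta<\theta'<\theta''<1$ and $s_0>0$ such that $\Lambda(s)\le s^2/(2\theta'')$ for $|s|\le s_0$, and let $\varepsilon\le s_0/4$. Let $V$ denote $\tau^{-1/2}$ times a sum of at most $\tau$ independent variables, each distributed as $y$ or as $\zeta$. Chernoff's bound gives $\mathrm P\{|V|\ge z\}\le2e^{-\theta''z^2/2}$ for $0\le z\le s_0\sqrt\tau$. Hence, with
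$$\bar h(z)=\exp\{\theta'\min(z^2,4\varepsilon^2\tau)/2\},$$
the variables $\bar h(V)$ are bounded in some $L^q$, $q>1$. This proves the last assertion.

Let $h=g^je^{\vartheta g}$ with $j=0,1$ or $2$. Put $h_\tau(z)=h(z)\phi(z/(\varepsilon\sqrt\tau))$, where $\phi$ is smooth and even, equals 1 on $[-1,1]$ and vanishes outside $[-2,2]$. By Hölder's inequality, using $h_\tau$ in place of the sharp cutoff changes the expectation by $O(e^{-c\tau})$.

Each derivative of $h_\tau$ is bounded by a multiple of $\bar h$, and $\bar h(z+t/\sqrt\tau)\le\bar h(z)e^{2\varepsilon|t|}$. Taylor's formula therefore gives, for $f$ equal to $h_\tau$ or any fixed derivative of it,
$$\mathrm Ef\Big(V+\frac y{\sqrt\tau}\Big)-\mathrm Ef\Big(V+\frac\zeta{\sqrt\tau}\Big)=\frac{\kappa_3\,\mathrm Ef^{(3)}(V)}{6\tau^{3/2}}+\frac{\kappa_4\,\mathrm Ef^{(4)}(V)}{24\tau^2}+O(\tau^{-5/2}).\tag{A.1}$$
In particular, $\mathrm Ef(V)=\mathrm Ef(\zeta)+O(\tau^{-1/2})$ whenever $V$ has at least $\tau-2$ summands.

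Let $V_l$ have $\tau-1$ summands, of which $l$ are distributed as $y$. Since $h_\tau^{(3)}$ is odd, $\mathrm Eh_\tau^{(3)}(V_0)=0$. Applying (A.1) $l$ times gives
$$\mathrm Eh_\tau^{(3)}(V_l)=\frac{l\kappa_3}{6\tau^{3/2}}\,\mathrm Eh_\tau^{(6)}(\zeta)+O(1/\tau).$$
Now sum (A.1) over $V=V_0,\dots,V_{\tau-1}$, with $f=h_\tau$, to obtain
$$\mathrm Eh_\tau(Z_\tau)=\mathrm Eh_\tau(\zeta)+\frac{\kappa_4}{24\tau}\mathrm Eh_\tau^{(4)}(\zeta)+\frac{\kappa_3^2}{72\tau}\mathrm Eh_\tau^{(6)}(\zeta)+O(\tau^{-3/2}).$$
Integration by parts gives $\mathrm Eh_\tau^{(n)}(\zeta)=\mathrm E[h(\zeta)\mathrm{He}_n(\zeta)]+O(e^{-c\tau})$, and the lemma follows. ∎

We shall repeatedly use the following change of measure. If the variable $Y_i$ and the event $E_i$ depend only on row $i$, then
$$\mathrm P\Big\{\sum_i Y_i\ge x,\ \bigcap_i E_i\Big\}=e^{-\vartheta x}\prod_i\mathrm E[e^{\vartheta Y_i};E_i]\;\times\;\tilde{\mathrm E}f_\vartheta\Big(\sum_i Y_i-x\Big).\tag{A.2}$$
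Here $f_\vartheta(z)=e^{-\vartheta z}1\{z\ge0\}\le1$. Under $\tilde{\mathrm P}$ the rows are independent, and row $i$ has density proportional to $e^{\vartheta Y_i}1_{E_i}$ with respect to $\mathrm P$.

*The function $R$.* For a choice of $\lambda,a_1,\dots,a_k$ in (3.1), write $U=\frac\lambda2\sum a_j^2$ and $L=\lambda\sum I(a_j)$. Then
$$K(\xi)-R(\xi)=\sup\{K(\xi)-K(\xi-U)-L\}.\tag{A.3}$$
This is nonnegative, continuous and, by convexity, nondecreasing in $\xi$. It vanishes at $\xi_0$. Let $\xi_1$ be the supremum of its zeros.

We always have $L\ge\theta_cU$ and $\dot K<1$, so $\theta_c=1$ implies $\xi_1=\infty$. Suppose that $\theta_c<1$. Some choice has $L<U$, and $\dot K\to1$, so $\xi_1<\infty$.

To show that $\xi_1>\xi_c$, fix $\theta'\in(\theta_c,1)$. Since $I(a)\sim a^2/2$ at 0, there is an $\eta>0$ such that $U\le\eta$ implies $L\ge\theta'U$. Such choices give no positive term in (A.3) as long as $\dot K(\xi)\le\theta'$. Now let $U>\eta$. If $\theta_c>0$, then
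$$\frac{K(\xi)-K(\xi-U)}{U}\le\frac{K(\xi)-K(\xi-\eta)}{\eta}<\theta_c\le \frac LU$$
for $\xi$ in a neighborhood of $\xi_c$. If $\theta_c=0$, the bound $I(a)\ge c\min(a^2,1)$ shows that $L$ is bounded away from 0, while $K(\xi)\to0$ as $\xi\downarrow\xi_c=\xi_0$. In both cases $\xi_1>\xi_c$.

We record one more consequence. If $\xi_0<\xi<\xi'<\xi_1$, then $L\ge K(\xi')-K(\xi'-U)$. Hence, for any $\eta>0$ and every choice with $U\ge\eta$,
$$L+K(\xi-U)-K(\xi)\ge\int_0^\eta\{\dot K(\xi'-t)-\dot K(\xi-t)\}\,dt>0.\tag{A.4}$$

*Upper bound.* Fix a window of length $\tau=\lambda N$. For large constants $k_0$ and $A$, the probability that at least $k_0$ rows are not ordinary, or that some row average exceeds $A$ in absolute value, is at most $e^{-N\{K(\xi)+1\}}$.

Divide $\{\varepsilon\le|a|\le A\}$ into cells of length at most $\delta$. Specify the $k<k_0$ rows that are not ordinary and the cells containing their averages. There are polynomially many ways to do so. Let $a_j$ be the endpoint nearer to 0 of the $j$th of these cells. The specified averages fall in their cells with probability at most $e^{-NL}$, and those rows then contribute at most $N\{U+O(\delta)\}+O(1)$ to $G(J)$.

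Apply (A.2) and Lemma A.1 to the ordinary rows, with $\vartheta=\dot K(\xi-U)\le\dot K(\xi)$. The probability of this specification together with $G(J)\ge x$ is at most
$$\exp[-N\{L+K(\xi-U)-O(\delta)-o(1)\}].$$
Since $\delta$ is arbitrary and there are $e^{o(N)}$ windows, $P_N\le e^{-NR(\xi)+o(N)}$. If $k\ge1$, then $U\ge\lambda_0\varepsilon^2/2$, so (A.4) also gives
$$\mathrm P\{G(J)\ge x,\ \text{some row is not ordinary in }J\}\le e^{-N\{K(\xi)+c\}}\qquad(\xi_0<\xi<\xi_1).\tag{A.5}$$

*Lower bound.* Fix a choice with $L<\infty$ and a window in the scan with $\tau\sim\lambda N$. By Cramér's theorem, the first $k$ rows have averages within $\delta$ of $a_1,\dots,a_k$ with probability at least $e^{-NL-o(N)}$. It then suffices that the other rows contribute $N\xi'$, where $\xi'=\xi-U+C\delta$.

Apply (A.2) to these rows, restricted to be ordinary, with $\vartheta=\dot K(\xi'+\delta)$ and $\varepsilon$ small enough. By Lemma A.1 and Chebyshev's inequality, their contribution divided by $N$ tends in $\tilde{\mathrm P}$-probability to $\max(\xi'+\delta,\xi_0)$. The required probability is therefore at least $\exp[-N\{K(\xi'+\delta)+o(1)\}]$. Letting $\delta\to0$ completes the proof. ∎

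## Appendix B: Proofs of Theorem 2 and Theorem 4(ii), (iii)

We treat two cases together. In Case I the hypotheses of Theorem 2 hold, $\theta=\dot K(\xi)$ and $k=0$. In Case II the hypotheses of Theorem 4 hold, $\theta=\theta_c$ and $k=\lfloor\beta\rfloor$.

In Case II we take $\varepsilon<|a_c|/3$ and call a row a *false carrier* in $J$ if its average over $J$ is within $\varepsilon$ of $a_c$. In both cases, let $A_J$ be the event that $G(J)\ge x$, that $k$ rows are false carriers in $J$, and that the others are ordinary. Put
$$\Omega_N=N^{k-1/2}e^{-N\{\theta\xi-\psi(\theta)\}}.$$

We need a sharper bound for the last factor in (A.2). Suppose that $Y_i=\{g[Z_i(J)]+g[Z_i(J')]\}/2$, possibly with $J'=J$. Suppose also that all but a bounded number of the $E_i$ state that row $i$ is ordinary in both windows, and that $\vartheta$ stays near $\theta$. Then
$$\tilde{\mathrm E}f_\vartheta\Big(\sum_i Y_i-x\Big)\le CN^{-1/2}.\tag{B.1}$$
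Indeed, for those rows the density $d\tilde{\mathrm P}/d\mathrm P$ is bounded below on $E_i$. By the central limit theorem, $\{Y_i\le1\}$ and $\{Y_i\ge3\}$ both have $\tilde{\mathrm P}$-probability at least $c$. The Kolmogorov–Rogozin inequality [Petrov (1995), Chapter 2] states that a sum of $n$ independent variables, none of which puts mass more than $1-c$ on any unit interval, puts mass $O(n^{-1/2})$ on every unit interval. This gives (B.1).

### B.1. Reduction to the events $A_J$

In Case I, (A.5) shows that the events $\{G(J)\ge x\}\setminus A_J$ are negligible, even when summed over $J$.

In Case II, let $\mathrm P^*$ give each observation in $J$ the density $e^{s_cy-\Lambda(s_c)}$ with respect to its null distribution. For one row write $Z=Z_i(J)$ and $V=Z-a_c\sqrt\tau$. Since $\Lambda(s_c)=\theta_cu$,
$$e^{\theta_cZ^2/2}\,d\mathrm P=e^{\theta_cV^2/2}\,d\mathrm P^*.\tag{B.2}$$
Under $\mathrm P^*$, $V$ is asymptotically $N(0,v)$. Because $\theta_cv<1$, Chernoff's bound shows that for small $\varepsilon$ the quantity $\mathrm E^*[e^{\vartheta V^2/2};|V|\le\varepsilon\sqrt\tau]$ is bounded for some $\vartheta>\theta_c$.

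Let $c_\tau(\vartheta)=\mathrm E[e^{\vartheta g(Z)};\text{false carrier}]$. We have $g(Z)=\tau u+a_c\sqrt\tau\,V+V^2/2+O(1)$. Also $|\delta a_c\sqrt\tau\,V|\le\eta V^2+C_\eta\delta^2\tau$ for any $\eta>0$. It follows that, for small $|\delta|$,
$$c_\tau(\theta_c)\to\gamma e^{\psi(\theta_c)},\qquad c_\tau(\theta_c+\delta)\le Ce^{\delta\tau u+C\delta^2N}.\tag{B.3}$$

If $I(a)=\theta_ca^2/2$, then $\Lambda(\theta_ca)\ge\theta_ca^2/2$, and (3.4) forces $a\in\{0,a_c\}$. By lower semicontinuity, $I(a)-\theta_ca^2/2\ge c$ for all possible averages $a$ at distance at least $\varepsilon$ from these two points. Chernoff's bound on small cells then gives
$$\mathrm E[e^{\theta_cg(Z)};\text{ neither ordinary nor a false carrier}]=O(e^{-cN}).\tag{B.4}$$

As in Appendix A, we may discard the event that at least $k_0$ rows are not ordinary, where $k_0>k$. By (A.2) and (B.4), we may then discard the event that some row is of neither type. The total error is $O(e^{-N\{K_c(\xi)+c\}})$.

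For $j<k_0$, let $\pi_j(\tau)$ be the probability that $G(J)\ge x$ with $j$ false carriers and $N-j$ ordinary rows. Put $d_j=N(\xi-\xi_c)-j\tau u$. Apply (A.2) with $\vartheta=\theta_c+\delta$, where $\delta$ is a small multiple of $d_j/N$. Lemma A.1, (B.1) and (B.3) give
$$\pi_j(\tau)\le CN^{j-1/2}\exp\{-NK_c(\xi)-c\,d_j^2/N\}.\tag{B.5}$$
If $\beta<1$, then $|d_j|\ge cN$ for every $j$ and every $\tau\geq T_0$. This proves Theorem 4(ii).

From now on $\beta\ge1$ in Case II, so $\lambda_0\le\lambda_*<\lambda_1$ and $d_k=ku(\lambda_*N-\tau)$. Sum (B.5) over the windows and divide by $TN^ke^{-NK_c(\xi)}$. The terms with $j<k$ contribute $O(1/N)$, and those with $j>k$ are exponentially small. The terms with $j=k$ and $|\tau-\lambda_*N|>w_0\sqrt N$ contribute an amount whose limit superior tends to 0 as $w_0\to\infty$.

### B.2. One window

Fix $M$. For $|i|,|j|\le M$, let $J_{ij}$ be obtained from $J$ by moving its left and right endpoints outward by $i$ and $j$. We call the windows $J_{ij}\ne J$ the *neighbors* of $J$. Let $B_J$ be the event that $A_J$ occurs and $G(J)>G(J')$ for every neighbor $J'$.

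**Lemma B.1.** *Let $\tau/N\to\lambda$, and in Case II let $(\tau-\lambda_*N)/\sqrt N\to w$. Then*
$$\frac{\mathrm P(B_J)}{\Omega_N}\to\frac{\gamma^k}{k!}\,e^{\Delta(\theta)/\lambda}\,\frac{\varphi(kuw/\sigma)}{\theta\sigma}\,h_M^2(\lambda),\qquad \sigma^2=\ddot\psi(\theta)+\frac{k\lambda a_c^2v}{1-\theta v},$$
*where $h_M(\lambda)\downarrow H_k(\mu(\theta)/\lambda)$ as $M\to\infty$. In Case I, $\gamma^k=1$ and the terms with a factor $k$ are zero. The limit is unchanged if ties are allowed in the definition of $B_J$.*

*Proof.* Specify the false carriers and use (A.2) with $\vartheta=\theta$ and $Y_i=g[Z_i(J)]$. By Lemma A.1 and (B.3),
$$\binom Nk e^{-\theta x}\,b_\tau(\theta)^{N-k}c_\tau(\theta)^k\sim\frac{\gamma^k}{k!}\,e^{\Delta(\theta)/\lambda}\sqrt N\,\Omega_N.\tag{B.6}$$
It remains to study $G(J)-x$ and the vector $\mathbf D=(\theta\{G(J_{ij})-G(J)\})_{i,j}$ under $\tilde{\mathrm P}$.

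Consider first an ordinary row. Write $Z$ and $Z'$ for its standardized sums over $J$ and $J_{ij}$, and $D=\theta\{g(Z')-g(Z)\}$. Since $\ddot g$ is bounded,
$$\sqrt\tau\,D-\theta\dot g(Z)\sum\pm y_t\to0\quad\text{in every }L^p(\mathrm P),\ p<\infty,$$
where the sum is over the positions added ($+$) or removed ($-$). Under $\mathrm P$, $Z$ is asymptotically normal and independent of the observations near the endpoints. The density $d\tilde{\mathrm P}/d\mathrm P$ is a function of $Z$ and is bounded in $L^q$. So the same independence holds under $\tilde{\mathrm P}$, the limit law of $Z$ is the one defining $\mathrm E_\theta$, and all moments converge.

Put $m=\mu(\theta)/\lambda$. It follows that $N$ times the expected product of two such variables $D$ tends to $2m$ times the number of changed positions they share. It also follows that $\tilde{\mathrm E}|D|^3=O(N^{-3/2})$, and that the covariance of $D$ with $g(Z)$ is $o(N^{-1/2})$.

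To find the mean of $D$, let $E'$ be the event that the row is ordinary in $J_{ij}$. By Hölder's inequality and Lemma A.1, $\tilde{\mathrm P}(E')=1-O(e^{-cN})$ and
$$\tilde{\mathrm E}[e^D;E']=\frac{b_{\tau+i+j}(\theta)}{b_\tau(\theta)}+O(e^{-cN})=1+O(N^{-3/2}),\qquad \tilde{\mathrm E}[|D|^3e^D;E']=O(N^{-3/2}).$$
Expanding $e^D$ gives $\tilde{\mathrm E}D=-\frac12\tilde{\mathrm E}D^2+O(N^{-3/2})$. Hence $N\tilde{\mathrm E}D\to-m(|i|+|j|)$.

For a false carrier, (B.2) shows that under $\tilde{\mathrm P}$ the variable $V$ is asymptotically $N(0,v/(1-\theta v))$. It is asymptotically independent of the observations near the endpoints, whose limit law is their law under $\mathrm P^*$. The row average tends to $a_c$, so
$$D-\sum\pm\{s_cy_t-\Lambda(s_c)\}\to0\quad\text{in probability}.$$

By the central limit theorem, $\{G(J)-x\}/\sqrt N$ and $\mathbf D$ therefore converge jointly to independent limits. The first is $N(kuw,\sigma^2)$. The second is $(W_1(i)+W_2(j))_{i,j}$, where $W_1$ and $W_2$ are independent copies of a two-sided random walk $W$ with independent halves. For $n>0$, $W(n)$ is distributed as in Section 3.3, and $W(-n)$ is distributed as $-W(n)$ is under the measure $e^{W(n)}d\mathrm P$.

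We need a local form of this convergence, which we obtain by the method of Stone (1965). Let $f$ be continuous and integrable, with compactly supported Fourier transform $\hat f$. For a fixed vector $\mathbf s$,
$$\sqrt N\,\tilde{\mathrm E}\big[f(G(J)-x)e^{\mathrm i\mathbf s\cdot\mathbf D}\big]=\frac1{2\pi}\int\hat f\Big(\frac\omega{\sqrt N}\Big)\,\tilde{\mathrm E}\,e^{\mathrm i\omega\{G(J)-x\}/\sqrt N+\mathrm i\mathbf s\cdot\mathbf D}\,d\omega.\tag{B.7}$$
For an ordinary row, $g(Z)$ has a continuous limit law and convergent moments. So the standard deviation of $e^{\mathrm itg(Z)}$ is at least $c|t|$ for $t$ in the support of $\hat f$. Including the row's share of $\mathbf s\cdot\mathbf D$ in the exponent changes this standard deviation by $O(N^{-1/2})$. Thus the row's characteristic function has squared modulus at most $1-ct^2+C/N$, and the integrand in (B.7) is bounded by $Ce^{-c\omega^2}$. By dominated convergence, (B.7) tends to
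$$\sigma^{-1}\varphi(kuw/\sigma)\,\Big(\int f\Big)\,\lim\tilde{\mathrm E}e^{\mathrm i\mathbf s\cdot\mathbf D}.$$

The function $f_\theta$ lies between two functions of this kind whose integrals are arbitrarily close [Graham and Vaaler (1981)]. Hence the same limit holds for $f=f_\theta$, whose integral is $1/\theta$. With (B.6), this evaluates $\mathrm P(A_J)$ and shows that $\mathbf D$ has the same limit law conditionally on $A_J$.

The coordinates of the limit with $(i,j)\ne(0,0)$ have continuous distributions. Therefore $\mathrm P(B_J\mid A_J)\to h_M^2(\lambda)$, with or without ties, where
$$h_M(\lambda)=\mathrm P\{W(n)<0\text{ for }0<|n|\le M\}.$$
For any random walk, $\mathrm P\{S_n\le0\text{ for all }n\}=\exp(-\sum n^{-1}\mathrm P\{S_n>0\})$ [Spitzer (1956)]. Since
$$\mathrm P\{W(n)>0\}+\mathrm P\{W(-n)>0\}=\mathrm E\min(1,e^{W(n)}),$$
we conclude that $h_M(\lambda)\downarrow H_k(m)$. ∎

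### B.3. Two windows

**Lemma B.2.** *If the symmetric difference of two windows $J,J'$ in the scan has $r\ge0$ elements, then $\mathrm P(A_J\cap A_{J'})\le C\,\Omega_Ne^{-cr}$.*

*Proof.* For one row, let $Z$ and $Z'$ be the two standardized sums. Put $h=e^{\theta g/2}$ and $X=h(Z)1\{\text{ordinary in }J\}$, and define $X'$ similarly. We claim that $\mathrm E(X-X')^2\ge cr/N$ once $r$ exceeds some constant.

If not, there is a sequence of pairs with $r\to\infty$ and $\mathrm E(X-X')^2=o(r/N)$. The correlation $\rho=|J\cap J'|/(|J||J'|)^{1/2}$ satisfies $1-\rho^2\asymp r/N$, and we may assume that $\rho\to\rho_\infty\in[0,1]$. Write $Z'=\rho Z+(1-\rho^2)^{1/2}Y$. Then $Y$ is a standardized linear form, uncorrelated with $Z$, whose coefficients are $O(r^{-1/2})$. So $(Z,Y)$ converges to a pair $(\zeta,\zeta')$ of independent standard normal variables.

Consequently $(X'-X)/(1-\rho^2)^{1/2}$ converges in law. The limit is $\dot h(\zeta)\zeta'$ if $\rho_\infty=1$, and otherwise it is
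$$\frac{h\big(\rho_\infty\zeta+(1-\rho_\infty^2)^{1/2}\zeta'\big)-h(\zeta)}{(1-\rho_\infty^2)^{1/2}}.$$
Neither is almost surely zero, so Fatou's lemma gives a contradiction.

By the claim and Lemma A.1, for every $r$,
$$\mathrm EXX'=\tfrac12\{\mathrm EX^2+\mathrm EX'^2-\mathrm E(X-X')^2\}\le\exp\{\psi(\theta)+(C-cr)/N\}.$$

On $A_J\cap A_{J'}$ we have $\{G(J)+G(J')\}/2\ge x$. Specify the false carriers in each window and apply (A.2) and (B.1). At least $N-2k$ rows contribute the factor $\mathrm EXX'$. The others contribute bounded factors, by the Cauchy–Schwarz inequality. Each specification therefore has probability at most $CN^{-k}\Omega_Ne^{-cr}$.

This settles Case I. In Case II the errors are bounded, so the averages of a row over the two windows differ by $O(r/N)$. If $r\le\delta N$ for a small constant $\delta$, the two sets of false carriers must coincide, and there are at most $N^k$ specifications. If $r>\delta N$ there are at most $N^{2k}$, and the extra factor is absorbed by reducing $c$. ∎

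### B.4. Summing over windows

We finish with a double sum argument in the manner of Pickands (1969). Let $\mathcal W$ consist of all windows in the scan in Case I, and of those with $|\tau-\lambda_*N|\le w_0\sqrt N$ in Case II. Remove the windows that have a neighbor outside the scan. They form a vanishing fraction of $\mathcal W$, and $\mathrm P(A_J)\le C\Omega_N$ by Lemma B.2, so they are negligible.

A window at which the scan attains its maximum has a value at least as large as those of its neighbors. Hence, up to the remainders bounded in Section B.1, $P_N$ is at most $\sum_{\mathcal W}\mathrm P(B_J)$, with ties allowed.

Conversely, the events $B_J$ of neighboring windows are disjoint. A given window overlaps $O(r)$ windows at symmetric difference $r$, and any window disjoint from it has $r\ge2T_0$. Bonferroni's inequality and Lemma B.2 give
$$P_N\ge\sum_{J\in\mathcal W}\mathrm P(B_J)-C|\mathcal W|\,\Omega_N\Big(\sum_{r>M}re^{-cr}+TT_1e^{-cN}\Big).$$

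Let $N\to\infty$ and then $M\to\infty$, using Lemma B.1 and dominated convergence. In Case I we obtain
$$\frac{P_N}{TN\Omega_N}\to\frac1{\theta\{2\pi\ddot\psi(\theta)\}^{1/2}}\int_{\lambda_0}^{\lambda_1}e^{\Delta(\theta)/\lambda}H_0^2\big(\mu(\theta)/\lambda\big)\,d\lambda,$$
which is equivalent to (3.2). In Case II we also let $w_0\to\infty$ and obtain
$$\frac{P_N}{T\sqrt N\,\Omega_N}\to\frac{\gamma^k}{k!}\,e^{\Delta(\theta_c)/\lambda_*}H_k^2\big(\mu(\theta_c)/\lambda_*\big)\int\frac{\varphi(kuw/\sigma)}{\theta_c\sigma}\,dw .$$
The integral is over $[0,\infty)$ if $\lambda_*=\lambda_0$ and over the whole line otherwise. It equals $\chi/(k\theta_cu)$, which proves (3.5). ∎

## Appendix C: Proofs of Theorem 3 and Theorem 4(i)

For all $z\ge0$ we have $\mathrm P\{|Z_\tau|\ge z\}\le2e^{-\theta_cz^2/2}$. So for $\vartheta$ in a compact subset of $[0,\theta_c)$, rows that are not ordinary contribute $O(e^{-cN})$ to $e^{\psi_\tau(\vartheta)}$ and to its first two derivatives. On such a set, the expansions of Lemma A.1 hold with $\psi_\tau$ in place of $\log b_\tau$.

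*Theorem 3(i).* Here $\theta=\dot K(\xi)<\theta_c$. Uniformly in $\tau$, the expansions give $\theta_\tau=\theta+O(1/N)$, $\ddot\psi_\tau(\theta_\tau)\to\ddot\psi(\theta)$, $\mu_\tau(\theta_\tau)\to\mu(\theta)$ and
$$N\{\theta_\tau\xi-\psi_\tau(\theta_\tau)\}=NK(\xi)-N\Delta(\theta)/\tau+o(1).$$
Thus (2.3) is equivalent to (3.2), which applies because $\xi_c\le\xi_1$.

*Theorem 3(ii).* Since $y$ is bounded, $\theta_\tau$ exists for large $N$. If $\vartheta<\theta_c$, then $\dot\psi_\tau(\vartheta)\to\dot\psi(\vartheta)<\xi$. If $\vartheta>\theta_c$, choose $a$ with $I(a)<\vartheta a^2/2$. Cramér's theorem gives $\psi_\tau(\vartheta)\ge c\tau$, and so $\dot\psi_\tau(\vartheta)\to\infty$ by convexity. Therefore $\theta_\tau\to\theta_c$.

Fatou's lemma gives $\liminf\psi_\tau(\theta_\tau)\ge\psi(\theta_c)$. Also $\ddot\psi_\tau\le CN^2$, and the inequality $0\le\psi_\tau(\theta_\tau)\le\theta_\tau\xi$ shows that $\mu_\tau(\theta_\tau)\asymp1$. Hence $\hat P_N\ge e^{-NK_c(\xi)-o(N)}$. Now (3.3) follows from Theorem 1 and the strict convexity of $K$.

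*Theorem 4(i).* Let $\vartheta=\theta_c-\delta$ with $0\le\delta\le AN^{-1}\log N$, where $A$ is a large constant. Then $c_\tau(\vartheta)\asymp e^{-\delta\tau u}$. The upper bound is (B.3), and the lower bound follows from (B.2) on restricting to $|V|\le1$.

Put $p=c_\tau(\vartheta)/\{b_\tau(\vartheta)+c_\tau(\vartheta)\}$. A false carrier has $g(Z)\asymp N$, so Lemma A.1 and (B.4) give
$$\dot\psi_\tau(\vartheta)=(1-p)\xi_c+pN\,Q+o(1),\qquad\text{with } Q\asymp1.$$
For large $N$ this exceeds $\xi$ at $\delta=0$ and is less than $\xi$ at $\delta=AN^{-1}\log N$. Hence $\theta_\tau$ lies in this range, at a point where $p\asymp1/N$, that is, where $\delta\tau u=\log N+O(1)$. At that point
$$\ddot\psi_\tau(\theta_\tau)\asymp N,\qquad \mu_\tau(\theta_\tau)\to\mu(\theta_c),\qquad N\psi_\tau(\theta_\tau)=N\psi(\theta_c)-N\delta\xi_c+O(1).$$
The term of (2.3) with index $\tau$ is therefore of order
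$$TN^{-1}e^{-NK_c(\xi)}e^{\delta N(\xi-\xi_c)}\asymp Te^{-NK_c(\xi)}N^{\beta\lambda_0N/\tau-1}.$$
Finally, $\sum_{\tau=T_0}^{T_1}N^{\beta\lambda_0N/\tau-1}\asymp N^\beta/\log N$. ∎
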